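\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\Med}{\mathit{DecMed}}
\newcommand{\head}{\mathit{head}}
\DeclareMathOperator{\relu}{Relu}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\soft}{soft}

\title{Compressed Sensing in Constant Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A nearly $k$-sparse vector in $\R^d$ can be stably recovered from $O(k\log(d/k))$ linear measurements. The efficient decoders that do so are iterative, and the neural networks derived from them get deeper as the required accuracy grows. We show that iteration is not needed. For every fixed $\eps>0$ there is a linear sketch of size $O(k\log(d/k)\log^\eps d)$ from which a ReLU network of constant depth and polynomial size recovers every vector, under adversarial noise, with the standard $\ell_2/\ell_1$ guarantee up to any inverse polynomial relative error. For non-negative vectors and $k\le d/\log d$, constant depth is achieved with the optimal sketch size $O(k\log(d/k))$. For general vectors, the optimal size is achieved in depth $O(\log\log\log d)$. As a consequence, every sparse polynomial can be evaluated exactly on all sparse binary vectors, in constant depth, from a noisy sketch whose size does not depend on the polynomial.
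\end{abstract}

\section{Introduction}

High-dimensional sparse data are often stored as a short linear sketch $Ax$. The theory of compressed sensing says that little is lost in this way. There is a matrix $A$ with $O(k\log(d/k))$ rows and columns of norm at most one, and an efficient decoder $N$, such that for all $x\in\R^d$ and all noise vectors $\xi$,
\begin{equation}\label{eq:main}
\|N(Ax+\xi)-x\|_2\;\le\;C\left(\frac{\sigma_k(x)}{\sqrt k}+\|\xi\|_2\right)+\delta\|x\|_2\,.
\end{equation}
Here $\sigma_k(x)$ is the $\ell_1$ distance from $x$ to the $k$-sparse vectors, $C$ is an absolute constant, and $\delta$ is the numerical accuracy of the decoder~\cite{CRT06,Donoho06}.

It is much less clear that a neural network which receives the sketch can use this information. Daniely, Lazic, Singer and Talwar~\cite{DLST16} pointed out that the known decoders make a sequence of adaptive decisions, and so do not yield networks of low depth. They gave two ways around this for binary vectors. One is a random linear sketch that a single hidden layer decodes on most inputs. The other works on all inputs, but is non-linear and has no stability guarantee. They asked whether shallow decoding can be combined with stability and with sketch size $O(k\log(d/k))$. Behind these problems is a basic question: {\it is compressed sensing inherently sequential?}

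The known results suggest that it is. Unrolling a thresholding algorithm takes order $\log(1/\delta)$ iterations. Peeling algorithms take order $\log k$ rounds. Decoders that work in one step use $\Omega(k^2)$ measurements. The obstacle is that~\eqref{eq:main} must hold for all inputs. An adversary can hide one coordinate behind a few others, hide those behind a few more, and so on, and it seems that the decoder must remove these layers one at a time.

We show that a suitable sketch can nevertheless be decoded in constant depth. The proof has three main steps. First, we find a short list that contains the significant coordinates without estimating them. This is done by a tree of tests in which the outcome of each test certifies that the tests below it are reliable. The analysis is sequential, but all the tests run at once. Second, we solve the linear system on the list. We use a recursion of depth $O(\log\log d)$ whose subproblems shrink so fast that it expands into a sum of polynomially many products. These steps lose polylogarithmic factors in both the sketch size and the error. The third step removes these losses by lowering the sparsity at a doubly exponential rate and then visiting the same scales in reverse.

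Our results are as follows. In the first three, the network has size and weights $(d/\delta)^{O(1)}$, and neither the sketch nor the depth depends on $\delta$.
\begin{itemize}
\item For every $L\ge1$, a network of depth $O(L)$ achieves~\eqref{eq:main} on all of $\R^d$ from a sketch of size
\[O\big(k\log(2d/k)\cdot(\log d)^{2^{-L}}\big)\]
(Theorem~\ref{thm:general}). To our knowledge, no decoder of constant depth and polynomial size was known for any sketch of size $k\log^{O(1)}d$.
\item In particular, the optimal sketch size is attained in depth $O(\log\log\log d)$. At accuracy $\delta=1/d$, unrolling takes order $\log d$ iterations.
\item For non-negative vectors and $k\le d/\log d$, the optimal sketch size is attained in constant depth (Theorem~\ref{thm:positive}).
\item For the same range of $k$, any sparse polynomial can be computed exactly on all $k$-sparse binary vectors, in constant depth, from one noisy linear sketch of size $O(k\log(d/k))$ (Corollary~\ref{cor:poly}).
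\end{itemize}

\section{Related Work}

\paragraph{Iterative Decoders.}
Iterative hard thresholding~\cite{BD09} and CoSaMP~\cite{NT09} achieve~\eqref{eq:main} with the optimal sketch size in $O(\log(1/\delta))$ iterations. Gregor and LeCun~\cite{GL10} proposed treating iterations as layers, and Chen et al.~\cite{CLWY18} proved linear convergence for such networks. Lotfi and Vidyasagar~\cite{LV17} give a non-iterative decoder, with a sketch size quadratic in $k$.

\paragraph{Shallow Networks.}
Besides~\cite{DLST16}, the closest work is that of Bamberger, Heckel and Krahmer~\cite{BHK23}. They show that one hidden layer cannot recover all $1$-sparse real vectors from a short sketch, and that two hidden layers give stable recovery with an additive term $\delta\|x\|_2$ as in~\eqref{eq:main}. Their positive result rests on universal approximation and gives no bound on the width. We borrow their device for making a network homogeneous, which they credit to Tang et al. Garg, Kleinberg and Peng~\cite{GKP26} show that a linear decoder that works on all sparse inputs needs a sketch of size nearly quadratic in $k$.

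\paragraph{Sketching.}
For a fixed input, the count sketch and the count-min sketch~\cite{CCF04,CM05} are decoded by one median or minimum. When a single matrix must serve all inputs, a median recovers only most coordinates. This is the weak recovery of Porat and Strauss~\cite{PS12}, and Lemma~\ref{lem:hash} is a version of it. Lists of candidates and recursive constructions have been used to obtain sublinear decoding time, including for non-negative vectors~\cite{NPR12}. Schedules that lower the sparsity faster than geometrically appear in adaptive sparse recovery~\cite{IPW11}.

\paragraph{Codes.}
The idea that a test on a block can certify the tests on its sub-blocks comes from the relaxed locally correctable codes of Kumar and Mon~\cite{KM24}. Section~\ref{sec:support} adapts it to real vectors, where the tail of the signal is invisible to the tests and its effect must be kept from growing along the tree. Splitting a problem into small blocks with a sampler goes back to Alon, Edmonds and Luby~\cite{AEL95}. We also use the matrices of Kautz and Singleton~\cite{KS64}.

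\section{Notation}\label{sec:notation}

Logarithms are in base two and $\Lambda=\log d$. All hidden constants are absolute, and $\tO(\cdot)$ hides a factor $\Lambda^{O(1)}$. We assume that $d$ and $d/k$ exceed a large constant, since otherwise the identity matrix is a good enough sketch. The vector $x_S$ agrees with $x$ on $S$ and is zero elsewhere, and $\head_k(x)$ keeps $k$ entries of largest magnitude. For real $k\ge1$, $\sigma_k(x)$ is the $\ell_1$ distance to the vectors with at most $k$ non-zeros. For integer $k$ we have $\|x-\head_{2k}(x)\|_2\le\sigma_k(x)/\sqrt k$. We use the soft count
\[\psi_\theta(x)=\sum_i\min\{1,|x_i|/\theta\}\;\le\;k+\sigma_k(x)/\theta\,.\]
Let $\clip_\theta$ project each coordinate onto $[-\theta,\theta]$, and let $\soft_\theta(z)=z-\clip_\theta(z)$. Note that
\begin{equation}\label{eq:soft}
|z_i-x_i|\le\theta\quad\Longrightarrow\quad|\soft_\theta(z_i)-x_i|\le\min\{|x_i|,2\theta\}\,.
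\end{equation}

\paragraph{Sketches.}
A \emph{sketch} is a matrix with $d$ columns, each of Euclidean norm at most one. Its size is its number of rows. We \emph{stack} sketches as follows. If each column is non-zero in at most $p$ of the blocks, we concatenate the blocks and divide by a power of two of order $\sqrt p$. After undoing the scaling, the decoder sees each block $b$ with a noise $\xi_b$, where $\sum_b\|\xi_b\|_2^2=O(p)\|\xi\|_2^2$. By linearity, a decoder that holds an estimate $z$ can pass to the sketch of the residual $x-z$, with the same noise.

A sketch $A$ is \emph{$k$-decodable on $X\subseteq\R^d$ in depth $L$} if for every $\delta\in(0,1/2)$ there is a ReLU network $N$, with at most $L$ hidden layers and with size and weights at most $(d/\delta)^{O(1)}$, that satisfies~\eqref{eq:main} for all $x\in X$ and all $\xi$.

\paragraph{Decoders.}
Let $n=d/\delta$. A map is \emph{shallow} if it is computed by a circuit of majority gates and negations of constant depth and size $n^{O(1)}$. Adding, multiplying and sorting $n^{O(1)}$ integers of $n^{O(1)}$ bits are shallow~\cite{CSV84,HAB02}. Hence so are medians, $\head_k$, the product of two matrices, and the extraction of a submatrix given the indicators of its rows and columns. All our matrices have dyadic entries, and all arithmetic is exact.

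We first build decoders that receive some help, and Lemma~\ref{lem:net} removes it. The input $y=Ax+\xi$ has dyadic entries of $O(\log n)$ bits, although $x$ and $\xi$ are real. Two numbers between $n^{-O(1)}$ and $n^{O(1)}$ are built into the circuit: a \emph{hint} $\Delta$ that bounds the noise level, and a power of two $Y\ge\|x\|_\infty$. An estimate is clipped to $[-Y,Y]$ before it is subtracted or returned. This increases the error in no coordinate, and passing to a residual at most doubles $Y$. We do so $O(\log\Lambda)$ times, so $Y$ stays polynomial. The sketches never depend on $n$, $\Delta$ or $Y$.

\paragraph{Standard facts.}
A sum of independent indicators with mean at most $\mu$ is at least $a$ with probability at most $(e\mu/a)^a$. A matrix $G$ is an \emph{$(a,\eps)$-isometry} if $\|G_S^\top G_S-I\|\le\eps$ for every set $S$ of at most $a$ columns. Let $G$ have $b$ rows and independent entries $\pm1/\sqrt b$, and let $\eps\le1/2$. There is a constant $c>0$ such that
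\begin{equation}\label{eq:rip}
\Pr\big[\|G_S^\top G_S-I\|>\eps\big]\le2\exp(-c\eps^2b)\qquad\text{for each $S$ with }|S|\le c\eps^2b\,.
\end{equation}
Thus $G$ is an $(a,\eps)$-isometry with probability at least $0.9$ once $b$ exceeds a constant times $\eps^{-2}a\log(2d/a)$; see~\cite[Chapter 9]{FR13}. We always take $b$ to be a power of four. Finally, if a seminorm is at most $M$ on all $a$-sparse unit vectors, then its value at any $r$ is at most
\begin{equation}\label{eq:shell}
M\big(\|r\|_2+\|r\|_1/\sqrt a\big)\,,
\end{equation}
as one sees by splitting $r$ into blocks of $a$ entries in order of magnitude.

\section{Sketching}\label{sec:sketching}

Our basic block is a hash table. Given $h_1,\ldots,h_D:[d]\to[B]$, its row $(u,b)$ is $1/\sqrt D$ times the indicator of $h_u^{-1}(b)$. The estimate $\Med(y)_i$ is the lower median of the $D$ numbers $\sqrt D\,y_{u,h_u(i)}$. It will matter that this estimate does not depend on the parameter $\theta$ below.

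\begin{lem}\label{lem:hash}
For $1\le\ell\le K$ there is a hash table $H=H(K,\ell)$ of size $O\big(\frac{K^2}{\ell}\log(2+\frac d\ell)\big)$ with the following property. For all $x,\xi,\theta$ with $\psi_\theta(x)\le K$ and $\|\xi\|_2\le\theta\sqrt\ell$, fewer than $\ell$ coordinates satisfy
\[|\Med(Hx+\xi)_i-x_i|>4\theta\,.\]
Moreover, if $\ell\le d$, every set $I$ of at most $\ell$ coordinates satisfies
\begin{equation}\label{eq:expand}
\sum_u\big(|I|-|h_u(I)|\big)\le D|I|/16\,.
\end{equation}
\end{lem}
\begin{proof}
We may round $K$ and $\ell$ up to integers and assume $\ell\le d$. Let $B=100K$, let $D$ be the least power of four with $D\ge48(K/\ell)\log(ed/\ell)$, and choose the $h_u$ uniformly at random. For $|I|=j\le\ell$, the left side of~\eqref{eq:expand} is dominated by a binomial variable with mean $Dj^2/B$. So~\eqref{eq:expand} fails for some $I$ with probability at most
\[\sum_{j\le\ell}(ed/j)^j\,(j/2K)^{Dj/16}\le\sum_{j\ge1}e^{-2j}<1/5\,.\]
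For $|I|=\ell$ and $j\notin I$, let $c_j$ be the number of $u$ with $h_u(j)\in h_u(I)$. Let $S$ be disjoint from $I$ with $|S|\le K$. Given the hash values of $I$, the sum $\sum_{j\in S}c_j$ consists of independent indicators and has mean at most $D\ell/100$. It exceeds $D\ell/16$ with probability at most $2^{-D\ell/16}\le(ed/\ell)^{-3K}$. There are at most $(ed/\ell)^{2K}$ pairs $(I,S)$. We can therefore fix hash functions for which~\eqref{eq:expand} holds and all these sums are at most $D\ell/16$.

Suppose that the median errs by more than $4\theta$ on a set $I$ of size $\ell$. Then at least $D\ell/2$ pairs $(i,u)\in I\times[D]$ give an estimate that errs by more than $4\theta$. By~\eqref{eq:expand}, at most $D\ell/8$ pairs share their row with another element of $I$. The other pairs have distinct rows, and at most $D\ell/9$ rows $c$ have $\sqrt D|\xi_c|>3\theta$. Put $w_j=\min\{1,|x_j|/\theta\}$. In the row of each remaining wrong pair, the weights $w_j$ with $j\notin I$ sum to at least one. The number of such pairs is thus at most $\sum_{j\notin I}w_jc_j$. This is at most the sum of the $K$ largest $c_j$, and so at most $D\ell/16$. Since $\frac18+\frac19+\frac1{16}<\frac12$, we have a contradiction.
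\end{proof}

Next is a standard sampler. It gives $D$ partitions of $[d]$ into $q$ \emph{cells} each. Cells may be empty, and cells of different partitions are counted separately.

\begin{lem}\label{lem:cells}
For all integers $q\ge1$ and $D\ge8\log(2+d/q)$ there are $D$ partitions of $[d]$ into $q$ cells with the following property. For any family of at most $Dq/32$ cells, fewer than $8q$ coordinates lie in $D/4$ or more cells of the family.
\end{lem}
\begin{proof}
Assume $8q\le d$ and assign coordinates to cells at random. For a fixed family and a fixed set of $8q$ coordinates, the number of incidences has mean at most $Dq/4$. It reaches $2Dq$ with probability at most $2^{-2Dq}$. There are at most $2^{Dq}(ed/8q)^{8q}<2^{2Dq}$ choices of the family and the set.
\end{proof}

We will often have one estimate for each error scale, where the coarser estimates have fewer exceptions. They can be merged in one step, in the spirit of Lepski's method in statistics.

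\begin{lem}\label{lem:merge}
Let $x,z^0,\ldots,z^J$ be vectors, $\theta_j=2^j\theta_0$, and $B_j=\{i:|z^j_i-x_i|>\theta_j\}$. Let
\[z=z^J+\sum_{j<J}\clip_{3\theta_j}(z^j-z^{j+1})\,.\]
If $i$ lies in no $B_j$, then $|z_i-x_i|\le\theta_0$. If the last set containing $i$ is $B_j$ with $j<J$, then $|z_i-x_i|\le8\theta_j$. If $i\in B_J$, then $|z_i-x_i|\le4|z^J_i-x_i|$.
\end{lem}
\begin{proof}
If $i\notin B_a\cup B_{a+1}$, then term $a$ is not clipped at $i$. In the first case the sum telescopes to $z^0_i$. In the second case $z^J_i$ and the terms after $j$ add up to $z_i^{j+1}$, which has error at most $2\theta_j$, and the other terms contribute at most $6\theta_j$. In the third case all clipped terms together contribute at most $3\theta_J$.
\end{proof}

As a first application, an $\ell_1$ bound on a residual can be turned into an $\ell_2$ bound.

\begin{lem}\label{lem:l2}
There is a sketch of size $\tO(k)$ and a shallow decoder that, given a hint $\Delta\ge\|x\|_1+\sqrt k\|\xi\|_2$, returns $\hat x$ with $\|\hat x-x\|_2=\tO(\Delta/\sqrt k)$.
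\end{lem}
\begin{proof}
We may assume $k=4^J$. Stack $H(k/2^j,k/4^j)$ for $0\le j\le J$, and let $z^j$ be the median estimate of block $j$. Choose a power of two $\theta_0=\tO(\Delta/k)$ such that $\theta_0\ge\Delta/k$ and every block has noise at most $\theta_0\sqrt k$. By Lemma~\ref{lem:hash} with $\theta=2^j\theta_0$, the estimate $z^j$ errs by more than $4\cdot2^j\theta_0$ on fewer than $k/4^j$ coordinates. For $j=J$ there are none. Lemma~\ref{lem:merge}, with thresholds $4\cdot2^j\theta_0$, gives $z$ with $|z_i-x_i|\le4\theta_0+b_i$ and $\|b\|_2^2=O(Jk\theta_0^2)$. Return $\hat x=\soft_{4\theta_0}(z)$. Since $\soft$ is $1$-Lipschitz, \eqref{eq:soft} gives $|\hat x_i-x_i|\le b_i+\min\{|x_i|,8\theta_0\}$. The squares of the last terms sum to at most $8\theta_0\Delta$.
\end{proof}

The last lemma of this section lets us work with circuits and hints from now on. It is proved in Appendix~\ref{app:net}.

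\begin{lem}\label{lem:net}
Let $X$ be $\R^d$ or $\R^d_+$, and let $A'$ be a sketch of size $m'\le d^{O(1)}$. Suppose that for all $n,\Delta,Y$ as in Section~\ref{sec:notation}, a circuit of depth $L$ and size $n^{O(1)}$ estimates $x$ from $A'x+\xi$ with $\ell_2$ error $O(\Delta/\sqrt k)$, whenever $x\in X$, $\|x\|_\infty\le Y$ and $\Delta\ge\sigma_k(x)+\sqrt k\|\xi\|_2$. Then there is a sketch of size $m'+O(k\log(2d/k))$ that is $k$-decodable on $X$ in depth $O(L)$.
\end{lem}

\section{Finding the Support}\label{sec:support}

A hash table misses a small fraction of the support, and the missed entries can be arbitrarily large. It can, however, test reliably whether a vector that is already known to be fairly sparse is sparser by another factor of two. We arrange such tests in a tree.

\begin{thm}\label{thm:list}
There is a sketch of size $\tO(k)$ and a shallow decoder that, given a hint $\Delta\ge\sigma_k(x)+\sqrt k\|\xi\|_2$, returns a set $T$ with $|T|=O(k)$ and $\|x_{T^c}\|_1=\tO(\Delta)$.
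\end{thm}
\begin{proof}
Let $q$ be a power of two in $[96k,192k]$, and take $D=O(\Lambda)$ partitions from Lemma~\ref{lem:cells}. Over the cells of each partition build a complete binary tree. For a node $v$, let $|v|$ be its number of leaves and $U_v$ the union of their cells. Sketch $x_{U_v}$ with $H\big((6+\Lambda)|v|,|v|\big)$, and stack these blocks. Each level of each tree has $O(k\Lambda^3)$ rows, and each coordinate takes part in $O(\Lambda^2)$ blocks. We can thus choose a power of two $\tau=\tO(\Delta/k)$ with
\[\sigma_k(x)\le k\tau\qquad\text{and}\qquad\sum_v\|\xi_v\|_2^2\le k\tau^2\,.\]

The decoder computes the median estimate $z^v$ at all nodes in parallel. It \emph{marks} $v$ if more than $2(|v|-1)$ entries of $z^v$ exceed $5\tau$ in magnitude. A cell is \emph{covered} if its leaf or one of its ancestors is marked. The set $T$ consists of the coordinates all of whose $D$ cells are covered. This computation is shallow.

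\emph{The list is short.} Suppose that $\psi_\tau(x_{U_v})<|v|$ and $\|\xi_v\|_2^2\le|v|\tau^2$. Then at most $|v|-1$ entries of $x_{U_v}$ exceed $\tau$. By Lemma~\ref{lem:hash}, at most $|v|-1$ entries of $z^v$ err by more than $4\tau$. So $v$ is not marked. Every marked node therefore satisfies
\[|v|\le\psi_\tau(x_{U_v})+\|\xi_v\|_2^2/\tau^2\,.\]
The highest marked nodes of a tree have disjoint sets $U_v$, and $\psi_\tau(x)\le2k$. Hence each tree has at most $3k\le q/32$ covered cells, and Lemma~\ref{lem:cells} gives $|T|<8q$.

\emph{Little mass is missed.} Fix a tree, and call a node \emph{reached} if none of its proper ancestors is marked. For the analysis only, we assign to each reached node a set $S_v\subseteq U_v$ with $|S_v|\le6|v|$, and write $a_v=\|x_{U_v\setminus S_v}\|_1$. At the root, $S_v$ is the support of $\head_k(x)$, so that $a_v\le k\tau$. Let $v$ be reached and not marked, and put
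\[\theta_v=\tau+\frac{a_v}{\Lambda|v|}+\frac{\|\xi_v\|_2}{\sqrt{|v|}}\,,\qquad S'_v=\{i\in S_v:|x_i|>9\theta_v\}\,.\]
Then $\psi_{\theta_v}(x_{U_v})\le|S_v|+a_v/\theta_v\le(6+\Lambda)|v|$, so Lemma~\ref{lem:hash} applies with $\theta_v$. Each $i\in S'_v$ is either one of its at most $|v|-1$ exceptions, or has $|z^v_i|>5\theta_v\ge5\tau$. As $v$ is not marked,
\[|S'_v|\le3(|v|-1)\,.\]
For a child $w$ of $v$ we may therefore set $S_w=S'_v\cap U_w$, which has size at most $6|w|$. If $v$ is a leaf, then $S_v'$ is empty.

Passing from $S_v$ to $S'_v$ drops at most $6|v|$ entries, each of magnitude at most $9\theta_v$. Thus
\[\|x_{U_v\setminus S'_v}\|_1\le\Big(1+\frac{54}{\Lambda}\Big)a_v+54\Big(|v|\tau+\sqrt{|v|}\,\|\xi_v\|_2\Big)\,.\]
The left side is the sum of $a_w$ over the children of $v$, or $\|x_{U_v}\|_1$ if $v$ is a leaf. By Cauchy--Schwarz, the last term sums to $O(k\tau)$ over one level. There are $O(\Lambda)$ levels and $(1+54/\Lambda)^{O(\Lambda)}=O(1)$. It follows that the uncovered cells of the tree carry $\ell_1$ mass $O(\Lambda k\tau)$. Every coordinate outside $T$ lies in an uncovered cell of some tree, so $\|x_{T^c}\|_1=O(D\Lambda k\tau)=\tO(\Delta)$.
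\end{proof}

\section{Decoding on a Known Support}\label{sec:values}

It remains to find the values on $T$. This is a linear system whose matrix depends on the input, and no shallow algorithm is known for general systems, even well-conditioned ones. We first construct a system with a shallow inverse, at the price of a superpolylogarithmic factor. We write $\|W\|_{1\to1}$ for the largest $\ell_1$ norm of a column of $W$.

\begin{lem}\label{lem:inverse}
There is a power of two $F=2^{O(\log^2\Lambda)}$, depending only on $d$, such that the following holds for all $k\le d$. There is a matrix $\Phi$ with at most $kF$ rows and $\|\Phi\|_{1\to1}\le F$, and a shallow map from sets $T$ of size at most $k$ to matrices $W_T$, such that $\|W_T\|_{1\to1}\le F$ and $W_T\Phi x=x$ for all $x$ supported on $T$.
\end{lem}
\begin{proof}
\emph{The tree.} Put $k_0=k$, $q_j=\lceil\sqrt{k_j}\rceil$ and $k_{j+1}=32k_j/q_j$. Stop at the first $J$ with $k_J\le2^{20}$. For $j<J$ we have $k_{j+1}\le k_j^{3/4}$. Hence $J=O(\log\Lambda)$ and
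\begin{equation}\label{eq:paths}
k_0k_1\cdots k_J\le k^4\,.
\end{equation}
For each $j<J$ take $D=O(\Lambda)$ partitions into $q_j$ cells from Lemma~\ref{lem:cells}. We build a tree of depth $J$ whose root has the set $[d]$. A node $v$ of depth $j<J$ with set $U_v$ has one child for each of the $Dq_j$ cells $U$, with set $U_v\cap U$. There are $(32D)^jk/k_j$ nodes of depth $j$, and each coordinate lies in $D^j$ of them.

Given $T$, call a node $v$ of depth $j$ \emph{light} if $|T\cap U_v|\le k_j$. The root is light. For a light node $v$, let $E_v$ consist of the elements of $T\cap U_v$ that lie in no light child of $v$. If $j<J$, then in each partition at most $k_j/k_{j+1}=q_j/32$ children are not light, so $|E_v|<8q_j$ by Lemma~\ref{lem:cells}. If $j=J$, then $|E_v|\le k_J$. In both cases $|E_v|\le2^{10}\sqrt{k_j}$.

\emph{The matrix.} For $v$ of depth $j$, let $p$ be the least power of two with $p\ge2^{11}\sqrt{k_j}\lceil\Lambda\rceil$. Assign to the coordinates distinct polynomials $f_i$ over $\mathbb F_p$ of degree less than $\lceil\Lambda\rceil$. The matrix $\Phi_v$ has a row for each $(a,b)\in\mathbb F_p^2$. Its entry in column $i$ is $1/p$ if $i\in U_v$ and $f_i(a)=b$, and zero otherwise. Let $\Phi$ be the concatenation of all the $\Phi_v$. It has $O\big((J+1)(32D)^Jk\Lambda^2\big)$ rows, and $\|\Phi\|_{1\to1}\le(J+1)D^J$.

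\emph{The inverse.} Two columns of $\Phi_v$ share fewer than $\lceil\Lambda\rceil$ rows. So for light $v$, each $i\in E_v$ has at least $p/2$ rows that contain no other element of $E_v$. Let $(V_vy)_i$ be twice the sum of $y$ over the first $p/2$ such rows, and let $(V_vy)_i=0$ for $i\notin E_v$. Then $V_v$ reads only the rows of $\Phi_v$, the matrix $V_v\Phi$ fixes every vector supported on $E_v$, and both $V_v$ and $V_v\Phi$ have $1\to1$ norm at most $2$.

For a light child $w$ of $v$, let $\Pi_w$ be the coordinate projection onto those elements of $T\cap U_v$ for which $w$ is the first light child containing them. Define
\[Q_w=(I-V_v\Phi)\Pi_w\,,\qquad W_v=V_v+\sum_{w\text{ light child of }v}Q_wW_w\,.\]
We claim that $W_v\Phi x=x_{U_v}$ for $x$ supported on $T$. By induction, $\sum_w\Pi_wW_w\Phi x=x_{U_v\setminus E_v}$. Hence
\[W_v\Phi x=V_v\Phi x_{U_v}+(I-V_v\Phi)x_{U_v\setminus E_v}=x_{U_v\setminus E_v}+V_v\Phi x_{E_v}=x_{U_v}\,.\]
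The terms in the definition of $W_v$ read disjoint sets of rows, and $\|Q_w\|_{1\to1}\le3$. So the matrix $W_T=W_{\mathrm{root}}$ has $1\to1$ norm at most $2\cdot3^J$. This gives all the bounds for a suitable $F$.

\emph{The depth.} The light nodes and the sets $E_v$ are obtained from $T$ by counting, with no recursion. Thus all the matrices $V_v$ and $Q_w$ are shallow functions of $T$. Unfolding the definition gives
\[W_T=\sum Q_{v_1}Q_{v_2}\cdots Q_{v_j}V_{v_j}\,,\]
where the sum is over the paths $v_0,v_1,\ldots,v_j$ of light nodes that start at the root. There is at most one term for each node. The non-zero entries of $Q_{v_a}$ lie in the rows $T\cap U_{v_{a-1}}$ and the columns $T\cap U_{v_a}$. Extract these submatrices in parallel, indexing each set $T\cap U_v$ by rank, and do the same for the rows of $V_{v_j}$. By~\eqref{eq:paths}, each entry of a term is now a sum of at most $k^4$ products of at most $J+1$ numbers, which sit at fixed positions. Such a sum is shallow.
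\end{proof}

To remove the factor $F$ we use the fact that small systems can be solved directly. Let $|S|\le2^{O(\sqrt\Lambda)}$, and define
\[\mathit{LS}(y)=\sum_{a<t}(I-G_S^\top G_S)^a\,G_S^\top y\,,\qquad t=O(\log n)\,.\]
This is a shallow function of $S$ and $y$. Indeed, an entry of a product of $\lceil\sqrt t\rceil$ matrices of order $|S|$ is a sum of at most $|S|^{\lceil\sqrt t\rceil}=n^{O(1)}$ products, and two rounds of such products give all the powers below $t$. Suppose that $\|G_S^\top G_S-I\|\le1/2$. Then for any $f$,
\begin{equation}\label{eq:ls}
\|\mathit{LS}(Gx_S+f)-x_S\|_2\le2^{-t}\|x_S\|_2+3\|f\|_2\le\Delta/d^2+3\|f\|_2\,,
\end{equation}
where the last step holds for a suitable $t$, because $Y/\Delta\le n^{O(1)}$.

In the next two statements, the decoder is given a set $T$ with $|T|\le k$ and a hint $\Delta\ge\|x_{T^c}\|_1+\sqrt k\|\xi\|_2$.

\begin{lem}\label{lem:local}
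For every integer $1\le s\le F^6$ there is a sketch of size $\tO(k)$ and a shallow decoder that returns a vector $z$ supported on $T$ and a set $E\subseteq T$ of size $O(k/s)$, such that
\begin{enumerate}
\item[(a)] $\|(z-x)_{T\setminus E}\|_1=\tO(s\Delta)$, and
\item[(b)] $|z_i-x_i|=O(s\Delta/k)$ for all but $O(k/s)$ elements of $T$.
\end{enumerate}
\end{lem}
\begin{proof}
Note that $s\le2^{O(\sqrt\Lambda)}$. If $s\ge k$, use a $(k,1/2)$-isometry and apply $\mathit{LS}$ with $S=T$. The $\ell_2$ error on $T$ is $O(\Delta)$, and both claims hold with no exceptions.

Otherwise take $D=O(\Lambda)$ partitions into $q=\lceil64k/s\rceil$ cells from Lemma~\ref{lem:cells}. For each cell $U$, sketch $x_U$ with an $(s,1/2)$-isometry of size $O(s\Lambda)$, and stack the blocks. Call $U$ \emph{heavy} if $|T\cap U|>s$. At most $Dq/64$ cells are heavy. A heavy cell reports zero, and any other cell reports $\mathit{LS}$ with $S=T\cap U$. For $i\in T$, let $z_i$ be the median of its $D$ reports. Let $E$ be the set of elements of $T$ that lie in at least $D/4$ heavy cells, so that $|E|<8q$.

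By~\eqref{eq:ls}, the report of a cell that is not heavy has $\ell_2$ error at most
\[\beta_U=\Delta/d^2+3\|x_{U\setminus T}\|_1+3\|\xi_U\|_2\,.\]
Since $\sum_U\|\xi_U\|_2=O(D\sqrt q)\|\xi\|_2$, we have $\sum_U\beta_U=O(D\Delta)$. For $i\in T\setminus E$, the error of $z_i$ is at most the sum of $\beta_U$ over the non-heavy cells containing $i$. Each such cell is counted at most $s$ times, which gives (a). By Markov's inequality, all but $Dq/64$ cells have $\beta_U=O(\Delta/q)$. Applying Lemma~\ref{lem:cells} to the remaining cells together with the heavy ones gives (b).
\end{proof}

\begin{thm}\label{thm:values}
There is a sketch of size $\tO(k)$ and a shallow decoder that, given $T$ and $\Delta$, returns $\hat x$ with $\|\hat x-x\|_1=\tO(\Delta)$.
\end{thm}
\begin{proof}
We stack the $\tO(1)$ sketches used below. We begin with a crude estimate. Apply Lemma~\ref{lem:local} with $s=F$ and let $x'=x-z$, so that $\|x'_{E^c}\|_1=\tO(F\Delta)$. Take $\Phi$ from Lemma~\ref{lem:inverse} for sets of size $O(k/F)$. (If $F\ge k$, then $E$ is empty and $\Phi$ is not needed.) The matrix $\Phi/F$ is a sketch of size $O(k)$, and its noise $\xi'$ has $\ell_1$ norm $\tO(\Delta)$. We compute
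\[W_E(\Phi x'+F\xi')=x'_E+W_E(\Phi x'_{E^c}+F\xi')\,.\]
Adding this to $z$ gives an estimate of $x$ with $\ell_1$ error $\tO(F^3\Delta)$. Applying Lemma~\ref{lem:l2} to the residual gives an estimate $z^*$ with $\|z^*-x\|_2=\tO(F^3\Delta/\sqrt k)$.

Now put $J=6\log F$ and $z^J=z^*$. For $j<J$, let $z^j$ be the estimate of $x$ from Lemma~\ref{lem:local} with $s=2^j$. Choose a power of two $\theta_0=\tO(\Delta/k)$, at least $\Delta/k$, such that $\theta_j=2^j\theta_0$ bounds the error in part (b) for every $j<J$. Merge the estimates on $T$ by Lemma~\ref{lem:merge}, and return zero outside $T$. The $\ell_1$ error is at most
\[\|x_{T^c}\|_1+k\theta_0+\sum_{j<J}8\theta_j\cdot O(k/2^j)+\frac{4\|z^*-x\|_2^2}{\theta_J}\,.\]
Since $\theta_J\ge F^6\Delta/k$, each of the four terms is $\tO(\Delta)$.
\end{proof}

Applying Theorem~\ref{thm:list}, then Theorem~\ref{thm:values}, and then Lemma~\ref{lem:l2} to the residual, we obtain constant-depth recovery up to logarithmic factors.

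\begin{cor}\label{cor:core}
There is a constant $c_0\ge1$ such that for every $k$ there is a sketch of size at most $k\Lambda^{c_0}$ and a shallow decoder that, given a hint $\Delta\ge\sigma_k(x)+\sqrt k\|\xi\|_2$, returns $\hat x$ with $\|\hat x-x\|_2=\tO(\Delta/\sqrt k)$.
\end{cor}

\section{General Vectors}

We now remove the logarithmic factors. We need the usual analysis of one step of hard thresholding~\cite{BD09}, which we include for completeness.

\begin{lem}\label{lem:step}
Let $G$ be a $(6a,\eps)$-isometry with $\eps\le1/2$. There is a shallow map that takes $y=Gx+\xi$ and any $z$ to a vector $z'$ with
\[\|z'-x\|_2\le4\eps\|z-x\|_2+O\big(\sigma_a(x)/\sqrt a+\|\xi\|_2\big)\,.\]
\end{lem}
\begin{proof}
Let $h=\head_{2a}(x)$ and $f=y-Gh$. By~\eqref{eq:shell}, both $\|x-h\|_2$ and $\|f\|_2$ are bounded by the last term of the claim. Put $z_0=\head_{2a}(z)$, $u=z_0+G^\top(y-Gz_0)$ and $z'=\head_{2a}(u)$. Then $\|z_0-h\|_2\le2\|z-h\|_2$ and $u-h=(I-G^\top G)(z_0-h)+G^\top f$. If $S$ is the union of the supports of $z'$ and $h$, then
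\[\|z'-h\|_2\le2\|(u-h)_S\|_2\le2\eps\|z_0-h\|_2+3\|f\|_2\,.\qedhere\]
\end{proof}

\begin{thm}\label{thm:general}
For all $d\ge2$, $1\le k\le d$ and $L\ge1$, there is a sketch of size
\[O\big(k\log(2d/k)\cdot(\log d)^{2^{-L}}\big)\]
that is $k$-decodable on $\R^d$ in depth $O(L)$. In particular, size $O(k\log(2d/k))$ suffices for depth $O(\log\log\log d)$.
\end{thm}
\begin{proof}
We verify the hypothesis of Lemma~\ref{lem:net}. We may assume $L\le\lceil\log\log\Lambda\rceil$, since at that value $\Lambda^{2^{-L}}\le2$. Let $M=k\log(2d/k)$ and $R=\max\{4,\Lambda^{2^{-L}}\}$. Put
\[\rho_0=1,\qquad\rho_1=\min\{k,\sqrt R\},\qquad\rho_{j+1}=\min\{k,\rho_j^{3/2}\}\ \ (j\ge1),\qquad k_j=k/\rho_j\,.\]
Let $J\ge1$ be the first index with $\rho_J=k$ or $\rho_J\ge\Lambda^{c_0}$. Then $J=O(L)$. The sketch has the following blocks:
\begin{itemize}
\item the hash tables $H(2k_j,k_{j+1})$ for $0\le j<J$;
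\item if $\rho_J<k$, the sketch of Corollary~\ref{cor:core} for sparsity $\lceil k_J\rceil$;
\item a $(6\lceil k_j\rceil,\rho_j^{-1/3}/8)$-isometry $G_j$ for each $1\le j\le J$;
\item a $(6k,R^{-1/2}/8)$-isometry $G_0$.
\end{itemize}
The first hash table and $G_0$ have size $O(RM)$, and the sketch of Corollary~\ref{cor:core} has size at most $2k$. For $j\ge1$, the $j$th hash table and $G_j$ have size $O\big(M\rho_j^{-1/3}\log(2\rho_j)\big)$, and these sizes sum to $O(M)$. We stack all blocks other than $G_0$, and then stack the result with $G_0$. So $G_0$ has noise $O(\|\xi\|_2)$ and the other blocks have noise $O(\sqrt L\|\xi\|_2)$. Choose $\Delta_0=O(RL\Delta)$, at least $\Delta$, such that every block has noise at most $\Delta_0/(R\sqrt k)$. Let $\Delta_j=32^j\Delta_0$.

\emph{Lowering the sparsity.} Starting from $x^0=x$, we pass to residuals $x^j$ with $\sigma_{k_j}(x^j)\le\Delta_j$. Given $x^j$, let $\theta$ be a power of two in $[\Delta_j/k_j,2\Delta_j/k_j]$. Then
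\[\psi_\theta(x^j)\le2k_j\qquad\text{and}\qquad\theta\sqrt{k_{j+1}}\ge\frac{\Delta_j}{\sqrt k}\cdot\frac{\rho_j}{\sqrt{\rho_{j+1}}}\ge\frac{\Delta_0}{R\sqrt k}\,.\]
Thus Lemma~\ref{lem:hash} applies to the median estimate $z$ of $x^j$ from the $j$th table. Let $x^{j+1}=x^j-\soft_{4\theta}(z)$. By~\eqref{eq:soft}, outside a set of fewer than $k_{j+1}$ coordinates, $x^{j+1}$ has $\ell_1$ mass at most $8\theta\psi_\theta(x^j)\le32\Delta_j$, as required.

\emph{The sparsest scale.} Let $w=x^J$ and $\eta=\Delta_J/\sqrt k$. If $\rho_J<k$, then $\rho_J\ge\Lambda$, and Corollary~\ref{cor:core} estimates $w$ with $\ell_2$ error $\tO(\Delta_J/\sqrt{k_J})\le\rho_J^{O(1)}\eta$. If $\rho_J=k$, the last round had no exceptions, and the estimate zero has error at most $\Delta_J=\sqrt{\rho_J}\,\eta$.

\emph{Lowering the error.} For every $j\le J$ we have $\sigma_{k_j}(w)\le\Delta_J$. So for $j\ge1$, one application of Lemma~\ref{lem:step} with $G_j$ turns an estimate of $w$ with error $\alpha\eta$ into one with error at most
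\[\big(\tfrac12\rho_j^{-1/3}\alpha+C_1\sqrt{\rho_j}\big)\eta\,,\]
for an absolute constant $C_1$. After $O(1)$ applications with $G_J$ we have $\alpha\le3C_1\sqrt{\rho_J}$. Now apply the lemma once with each of $G_{J-1},\ldots,G_1$. Since $\sqrt{\rho_{j+1}}\le\rho_j^{3/4}$, we have $\alpha\le3C_1\sqrt{\rho_j}$ after using $G_j$. Adding back the subtracted vectors gives an estimate of $x$ with error $R^{O(1)}2^{O(L)}\Delta/\sqrt k$. Each application of Lemma~\ref{lem:step} to $x$ with $G_0$ multiplies the error by at most $R^{-1/2}/2$ and adds $O(\Delta/\sqrt k)$. After $O(L)$ of these the error is $O(\Delta/\sqrt k)$.

In total we used $O(L)$ shallow steps, and Lemma~\ref{lem:net} completes the proof.
\end{proof}

\section{Non-negative Vectors}

Non-negative entries cannot cancel each other, so a single hash table finds the list. Given the list, small least squares problems lower the sparsity by a polylogarithmic factor in one step, with no loss in the sketch size.

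\begin{thm}\label{thm:positive}
For all $1\le k\le d/\log d$ there is a sketch of size $O(k\log(2d/k))$ that is $k$-decodable on $\R^d_+$ in depth $O(1)$.
\end{thm}
\begin{proof}
We again use Lemma~\ref{lem:net}. Let $M=k\log(2d/k)$ and $\eta=\Delta/\sqrt k$. We stack $O(1)$ sketches of size $O(M)$, so each of them has noise $O(\eta)$. In each step, $\xi$ denotes the noise of the sketch in use.

\emph{The list.} Use $H(2k,k)$. Choose a power of two $\tau=O(\Delta/k)$ with $k\tau\ge\Delta$ and $\tau\sqrt k\ge\|\xi\|_2$. Let $T$ be the set of coordinates whose median estimate exceeds $5\tau$, and let $I=\{i\notin T:x_i>10\tau\}$. Since $\psi_\tau(x)\le2k$, Lemma~\ref{lem:hash} gives $|T|\le3k$ and $|I|<k$. As $x\ge0$, each $i\in I$ lies in at least $D/2$ rows $c$ with $\sqrt D|\xi_c|\ge x_i/2$. Let $x_{(j)}$ be the $j$th largest entry of $x_I$. By~\eqref{eq:expand}, for each $j\le|I|$ there are at least $Dj/4$ distinct rows with $\sqrt D|\xi_c|\ge x_{(j)}/2$. Grouping the rows by decreasing $|\xi_c|$ in sets of $D/4$ gives $\|\xi\|_2^2\ge\|x_I\|_2^2/16$. The other entries outside $T$ are at most $10\tau$ and sum to at most $20k\tau$. Therefore $r=x_{T^c}$ satisfies
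\begin{equation}\label{eq:rest}
\|r\|_2+\|r\|_1/\sqrt k=O(\eta)\,.
\end{equation}
Let $s=\lceil\Lambda^{c_0}\rceil$. If $k\le s$, apply $\mathit{LS}$ on $T$ with a $(3k,1/2)$-isometry. By~\eqref{eq:shell}, \eqref{eq:ls} and~\eqref{eq:rest}, the error is $O(\eta)$ and we are done. So assume $k>s$.

\emph{Local systems.} Take partitions into $q=\lceil k/s\rceil$ cells from Lemma~\ref{lem:cells}, and from now on let $D=\Theta(\log(2+d/q))$ be their number. Since $d/k\ge\Lambda$, we have $D=\Theta(\log(2d/k))$. For each cell $U$, sketch $x_U$ with an independent random sign matrix $G_U$ with $b$ rows, where $b/s$ is of the order of a large constant. Stack these blocks. The size is $bDq=O(M)$, and $bDq/M$ can be made larger than any given constant. We claim that the matrices can be fixed so that:
\begin{enumerate}
\item[(a)] For every $T$ of size at most $3k$, in all but $Dq/64$ cells the set $S=T\cap U$ has at most $384s$ elements and $\|(G_U)_S^\top(G_U)_S-I\|\le1/2$.
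\item[(b)] For every vector $v$, $\sum_U\|G_Uv_U\|_2\le4D\sqrt q\,\big(\|v\|_2+\|v\|_1/\sqrt k\big)$.
\end{enumerate}
For (a), at most $Dq/128$ cells have too many elements. By~\eqref{eq:rip} and independence, the probability that $Dq/128$ of the others fail is $2^{Dq}\exp(-\Omega(bDq))$. There are $\exp(O(M))$ sets $T$, so a union bound applies.

For (b), fix a unit vector $v$ and let $X_U=\|G_Uv_U\|_2^2/\|v_U\|_2^2$, with $X_U=0$ if $v_U=0$. A weighted sum $Z$ of random signs with variance one has $\mathbf E\exp(Z^2/4)\le\sqrt2$. Hence $\sum_UX_U\le4Dq$ except with probability $2^{bDq/2}e^{-bDq}$. In that case Cauchy--Schwarz gives $\sum_U\|G_Uv_U\|_2\le2D\sqrt q$. Take a union bound over a $1/2$-net of the unit sphere of each support of size $k$, which has $\exp(O(M))$ points in total. This bounds the seminorm by $4D\sqrt q$ on all $k$-sparse unit vectors, and~\eqref{eq:shell} gives (b).

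Each cell with $|T\cap U|\le384s$ reports $\mathit{LS}$ on $T\cap U$, and the other cells report zero. Let $z_i$ be the median report for $i\in T$, and let $z_i=0$ outside $T$. By (b) and~\eqref{eq:rest},
\[\sum_U\big(\|G_Ur_U\|_2+\|\xi_U\|_2\big)=O(D\sqrt q\,\eta)\,.\]
So by (a), \eqref{eq:ls} and Markov's inequality, all but $Dq/32$ cells are \emph{good}, meaning that their report has $\ell_2$ error $O(\eta/\sqrt q)$ on $T\cap U$. By Lemma~\ref{lem:cells}, outside a set $E$ of fewer than $8q$ coordinates, each coordinate lies in more than $3D/4$ good cells. For $i\in T\setminus E$, at least $D/4$ good cells err on $i$ by at least $|z_i-x_i|$. Thus
\[\|(z-x)_{T\setminus E}\|_2^2\le\frac4D\cdot Dq\cdot O(\eta^2/q)=O(\eta^2)\,.\]
The residual $w=x-z$ therefore satisfies $\|w_{E^c}\|_2+\|w_{E^c}\|_1/\sqrt k=O(\eta)$.

\emph{The exceptions.} Apply Corollary~\ref{cor:core} to $w$ with sparsity $8q$ and hint $O(\Delta)$. This takes $O(k)$ rows and estimates $w$, and hence $w_E$, with error $s^{O(1)}\eta$. Finally, take a matrix $G$ with $O(M)$ rows that is both a $(k,1/2)$-isometry and a $(48q,s^{-1/3}/8)$-isometry. View $Gw+\xi$ as a sketch of the $8q$-sparse vector $w_E$ with noise $Gw_{E^c}+\xi$. By~\eqref{eq:shell}, this noise has norm $O(\eta)$. After $O(1)$ applications of Lemma~\ref{lem:step} we know $w_E$, and hence $x$, with error $O(\eta)$.
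\end{proof}

\section{Representing Polynomials}

We return to the setting of~\cite{DLST16}. Their linear sketch computes a polynomial with $s$ monomials of degree $p$ on each fixed input, with failure probability $\gamma$, and has size $O(k\log(ps/\gamma))$. With a constant number of additional layers, a single sketch serves all polynomials and all inputs, and it tolerates noise.

\begin{cor}\label{cor:poly}
There is a constant $c>0$ such that for all $k\le d/\log d$ there is a sketch $A$ of size $O(k\log(2d/k))$ with the following property. For every polynomial $g$ with $s$ monomials there is a ReLU network $N$ of constant depth, with $d^{O(1)}+s$ units, such that $N(Ax+\xi)=g(x)$ for all $k$-sparse $x\in\{0,1\}^d$ and all $\|\xi\|_2\le c$.
\end{cor}
\begin{proof}
For $\delta=1/(8d)$ and small $c$, Theorem~\ref{thm:positive} gives $z$ with $\|z-x\|_\infty\le1/3$. Then $x_i=\relu(3z_i-1)-\relu(3z_i-2)$. As in~\cite{DLST16}, the monomial on a set $S$ equals $\relu(\sum_{i\in S}x_i-|S|+1)$.
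\end{proof}

\section{Lower Bound on the Sketch Size}

The size $k\log(d/k)$ cannot be improved at any depth, even for non-negative vectors. This is known, and we recall the volume argument of Do Ba et al.~\cite{DIPW10} in our setting.

\begin{thm}
A sketch that is $k$-decodable on $\R^d_+$ has size $m=\Omega(k\log(d/k))$.
\end{thm}
\begin{proof}
By the Gilbert--Varshamov bound there is a set $\mathcal C$ of $2^{\Omega(k\log(d/k))}$ binary $k$-sparse vectors at pairwise Hamming distance at least $k$. Let $P=\{r\ge0:\|r\|_1\le k\}$. Suppose that $A(x+\eps r)=A(x'+\eps r')$ for distinct $x,x'\in\mathcal C$ and $r,r'\in P$. Letting $\delta\to0$ in~\eqref{eq:main}, the difference of these two vectors has $\ell_2$ norm at most $2C\eps\sqrt k$. But it has $\ell_1$ mass at least $(1-2\eps)k$ on the at most $2k$ coordinates where $x$ and $x'$ differ. For a small constant $\eps$ this is impossible. So the sets $Ax+\eps AP$ are disjoint subsets of $(1+\eps)AP$. Comparing volumes in the range of $A$ gives $|\mathcal C|\le(1+1/\eps)^m$.
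\end{proof}

\section{Conclusions}

Stable recovery of all sparse vectors does not require an iterative decoder. Networks of constant depth and polynomial size achieve it with the optimal sketch size for non-negative vectors when $k\le d/\log d$, and within a factor $\log^\eps d$ of the optimal size in general.

We have not removed this last factor at constant depth for signed vectors, and we do not know whether the depth $O(\log\log\log d)$ is needed. Our depth is a large constant, so the results do not settle the questions of~\cite{DLST16} for a single hidden layer. The size is polynomial in $1/\delta$, and it would be interesting to make it polynomial in $\log(1/\delta)$. Finally, the sketches are obtained by the probabilistic method and are designed for the decoder. The results concern what networks can represent, and not whether training finds such networks.

\appendix
\section{From Circuits to Networks}\label{app:net}

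\begin{proof}[Proof of Lemma~\ref{lem:net}]
Let $A$ be the stack of $A'$ and a $(4k,1/2)$-isometry $G$, and let $m$ be its size. Put $\delta'=\delta/\sqrt{md}$, and let $\gamma=n^{-O(1)}$ be a sufficiently small power of two. For $x\in X$ and $y\in\R^m$ write
\[\eta=\eta(x,y)=\sigma_k(x)/\sqrt k+\|y-Ax\|_2\,.\]
Let $y_G$ be the rescaled part of $y$ that belongs to $G$, and let $h=\head_{2k}(x)$. Then $\|x-h\|_2\le\eta$, and $\|y_G-Gh\|_2=O(\eta)$ by~\eqref{eq:shell}. In particular,
\begin{equation}\label{eq:range}
\|x\|_2=O(\|y\|_2+\eta)\,.
\end{equation}

\emph{Removing the hint.} Let $y\in\gamma\mathbb Z^m$ with $\|y\|_\infty\le2$. Run the given circuits in parallel, with $Y=O(\sqrt m)$ and with $\Delta$ ranging over the powers of two between $\gamma$ and $O(\sqrt{km})$. Apply $\head_{2k}$ to each output, and add zero as a further candidate. Return a candidate $z$ that minimizes $\|y_G-Gz\|_2^2$.

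Fix any $x\in X$. We claim that some candidate is within $O(\eta+\gamma)$ of $h$. If $\eta\ge\|y\|_2$, then zero is such a candidate, by~\eqref{eq:range}. Otherwise $\|x\|_\infty\le Y$, and one of the hints is valid and of order $\sqrt k(\eta+\gamma)$. Applying $\head_{2k}$ to the corresponding output at most doubles its distance to $h$. This proves the claim. The chosen $z$ thus has $\|G(z-h)\|_2=O(\eta+\gamma)$. Since $z-h$ is $4k$-sparse, $\|z-x\|_2=O(\eta+\gamma)$. We round $z$ to fixed-point numbers with $O(\log n)$ bits, which keeps this bound.

\emph{Simulating the gates.} A gate that tests whether an integer sum $s$ is at least an integer $t$ is computed by $\relu(s-t+1)-\relu(s-t)$. Negation is affine, and so is the map from the output bits to $z$. The simulated gates take values in $[0,1]$ on all real inputs. Hence the output has norm $n^{O(1)}$ even when the input bits are not Boolean.

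\emph{Reading real inputs.} Let $\|y\|_\infty\le1$. A continuous function cannot round $y$ exactly, so we use $P=n^{O(1)}$ copies of the circuit with shifted grids. Copy $a\in\{0,\ldots,P-1\}$ receives the values
\[\phi\big(P(y_c/\gamma-j)-a\big)\,,\qquad\text{where }\phi(u)=\relu(u)-\relu(u-1)\,,\]
for all $c\in[m]$ and all integers $|j|\le2/\gamma$. If these values are all Boolean, they encode in unary a point of $\gamma\mathbb Z^m$ within $2\gamma$ of $y$ in each coordinate. The copy converts this point to binary and runs the circuit on it. A value fails to be Boolean only if the fractional part of $y_c/\gamma$ lies in $(a/P,(a+1)/P)$. Each coordinate therefore spoils at most one copy. Let $N_0(y)$ be the average of the $P$ outputs. By convexity, for every $x\in X$,
\[\|N_0(y)-x\|_2\le O\big(\eta(x,y)+\gamma\sqrt m\big)+\frac mP\big(n^{O(1)}+\|x\|_2\big)\le O(\eta(x,y))+\delta'\,,\]
where we used~\eqref{eq:range} and took $\gamma$ small and $P$ large.

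\emph{Removing the scale.} One more layer computes $\relu(\pm y_c)$, and hence both $y$ and $\|y\|_1$. Carry $\|y\|_1$ through the network, and replace each bias $b$ of $N_0$ by $b\|y\|_1$. The resulting network computes $N(y)=\|y\|_1N_0(y/\|y\|_1)$ for $y\ne0$, and $N(0)=0$. Since $X$ is a cone, for $y=Ax+\xi\neq0$ we get
\[\|N(y)-x\|_2\le O(\eta)+\delta'\|y\|_1\le O(\eta)+\delta'\sqrt m\big(\sqrt d\,\|x\|_2+\|\xi\|_2\big)\le O(\eta)+\delta\|x\|_2\,.\]
For $y=0$ the same bound follows from~\eqref{eq:range}. This is~\eqref{eq:main}. The depth is $O(L)$, and the size and weights are $n^{O(1)}$.
\end{proof}

\end{document}
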